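# Logarithmic Regret through Switching in Over-Actuated Systems: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic control of a completely unknown system when the active actuators must be chosen, at each step, from a given family of modes. Regret is measured against the optimal state-dependent switching policy. For every family of modes and almost every plant, we prove that exactly two things can happen. If the modes used by the optimal policy satisfy an explicit rank condition, regret $\mathcal O(\omega(T)\log T)$ is achievable for any $\omega(T)\to\infty$, with no initial stabilizing controller. Otherwise the best regret is $\sqrt T$ up to logarithmic factors. In particular, with at least two states and a diagonal input cost, having to leave one actuator idle at each step makes the regret logarithmic for almost every plant.

## 1. Introduction

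Learning to control an unknown linear system with quadratic costs incurs regret of order $\sqrt T$ (Abbasi-Yadkori and Szepesvári, 2011; Simchowitz and Foster, 2020). The obstruction goes back to Polderman (1986): the optimal feedback $u=Kx$ reveals only $A+BK$, which does not determine the optimal gain. Table 1 lists representative guarantees.

**Table 1. Overview of prior works**

| Work | Regret | Benchmark | Main requirement |
|---|---|---|---|
| Simchowitz and Foster (2020) | $\tilde\Theta(\sqrt T)$ | linear gain | stabilizing gain |
| Abbaszadeh Chekan et al. (2021) | $\tilde{\mathcal O}(\sqrt T)$ | linear gain | bounds for each mode |
| Ye et al. (2022) | $\tilde{\mathcal O}(T^{2/3})$ | pre-planned actuator schedule | controllable modes |
| Cassel et al. (2020) | polylogarithmic | linear gain | $A$ or $B$ known |
| Wang et al. (2025) | polylogarithmic | smooth policy class | optimal policy assumed exciting |
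| This paper | $\mathcal O(\omega(T)\log T)$ or $\tilde\Theta(\sqrt T)$ | optimal switching policy | almost every plant |

Abbaszadeh Chekan et al. (2021) explore an over-actuated plant with a subset of its actuators and then switch to all of them. This improves their bound on the initial transient and leaves the rate $\sqrt T$ unchanged. They suggest that switching may help learning more broadly, and Abbaszadeh Chekan and Langbort (2022) obtain sublinear regret under repeated switching. We ask whether switching can change the rate itself.

We answer this for every family of modes. It is classical that alternating between feedback laws can restore identifiability (Söderström et al., 1976). We determine when the *optimal* policy does so by itself. If no mode has more actuators than there are states, regret is logarithmic exactly when the optimal policy switches. With larger modes, a rank condition decides. The learner and the benchmark obey the same constraint, so the classical lower bound is not contradicted.

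The closest results on fast rates derive them from an identifiability or excitation hypothesis (Faradonbeh et al., 2020; Wang et al., 2025; Liu, 2026; Vignola et al., 2026). In particular, Liu separates logarithmic from square-root regret for structured models with a linear optimal policy. Schiffer and Janson (2024) observe that safety constraints give free exploration in scalar systems. Here the model has no structure, and the optimal policy is discontinuous and has no closed form. We therefore have to prove both its excitation and the quadratic loss of certainty equivalence. The main tool is that Gaussian noise makes the expected value function real analytic.

Section 2 formulates the problem. Section 3 gives the algorithm and the main theorem, Section 4 applies it, and Section 5 concludes. The analysis is in Section 6, with technical results in Section 7.

## 2. Assumptions and Problem Formulation

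Let $\Theta=(A\ \ B)\in\mathbb R^{n\times(n+d)}$ be unknown, write $z=(x,u)$, and consider
$$x_{t+1}=\Theta z_t+w_{t+1},\qquad x_0=0,\qquad q(z)=x^\top Qx+u^\top Ru .$$
A *mode* is a nonempty set $S\subseteq\{1,\dots,d\}$. We write $\mathbb R^S$ for the inputs supported in $S$, $b_i$ for the columns of $B$, and $B_S$, $R_S$, $u_S$ for the blocks indexed by $S$. Put
$$G_S=B_SR_S^{-1}B_S^\top .$$
Norms are Euclidean or Frobenius.

**Assumption 1.** The $w_t$ are independent $N(0,I)$ vectors. The controller knows $Q\succ0$, $R\succ0$ and a family $\mathcal M$ of modes covering all actuators. After observing $x_t$, it chooses $S\in\mathcal M$ and $u_t\in\mathbb R^S$.

Controllers may use the whole history and may randomize. For nonempty $\mathcal N\subseteq\mathcal M$, let $J_{\mathcal N}(\Theta)$ be the least long-run average expected cost using only modes in $\mathcal N$. The regret is
$$\mathcal R_T=\mathbb E\sum_{t<T}\big(q(z_t)-J_{\mathcal M}(\Theta)\big).$$
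"Almost every" refers to Lebesgue measure, with $Q,R,\mathcal M$ fixed.

**Proposition 1.** For almost every $\Theta$ there is a family $\mathcal N_*$ such that $J_{\mathcal N}(\Theta)=J_{\mathcal M}(\Theta)$ if and only if $\mathcal N\supseteq\mathcal N_*$.

These are the modes that the optimal policy uses. Let $U$ be their union.

**Definition 2.** The plant is *self-exciting* if $|\mathcal N_*|\ge2$ and the only $\beta\in\mathbb R^U$ with
$$B_SR_S^{-1}\beta_S=0\quad\text{for all }S\in\mathcal N_* \tag{1}$$
is $\beta=0$.

## 3. Overview of Proposed Strategy

### 3.1 Main steps of the algorithm

The algorithm works in rounds. Each round probes the plant briefly, selects a family of modes, and then applies certainty equivalence without exploratory noise. Its only parameter is a nondecreasing sequence of *levels* $2\le\ell_j\le j+1$. A *greedy policy* for a model and a family is a measurable minimizer in the Bellman equation (2) below.

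**Algorithm 1.** In round $j=1,2,\dots$, let $\xi_j$ be the current state and set
$$\tau=\tau_j=2^{2^j},\qquad \ell=\ell_j,\qquad L=|\xi_j|+\sqrt{\ell\log\tau}.$$

1. *Initial exploration.* Apply $u=\ell^iLe_i$ for $i=1,\dots,d$, followed by $n$ zero inputs. Let $\Theta^0$ fit these $n+d$ transitions exactly.
2. *Mode selection.* Choose $\mathcal N$ of least cardinality with $J_{\mathcal N}(\Theta^0)\le J_{\mathcal M}(\Theta^0)+\ell^{-1/2}$. Ignore the columns of $B$ that $\mathcal N$ does not use.
3. *Certainty equivalence.* Set $\hat\Theta_0=\Theta^0$. For $k=0,\dots,\log_2\tau$, play a greedy policy for $(\hat\Theta_k,\mathcal N)$ for $2^k$ steps. Let $\hat\Theta_{k+1}$ be the least-squares estimate from this epoch, projected onto the ball of radius $\ell^{-1/2}$ about $\Theta^0$.

The round is aborted if the fit in step 1 is singular, if some model has an uncontrollable pair $(\hat A,\hat b_i)$, or if step 3 is about to use a pair with $|z_t|>\tau L$.

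The geometrically growing probes follow Chen and Hazan (2021). The round lengths follow the doubling scheme analyzed by Besson and Kaufmann (2018).

### 3.2 Regret bound

**Theorem 3.** Let Assumption 1 hold, and let $\omega\ge1$ be nondecreasing and unbounded. Below, $T\ge2$, and $C$ depends on the plant but not on $T$.

**(a)** With levels depending only on $\omega$ and $d$, Algorithm 1 satisfies, for almost every self-exciting plant,
$$\mathcal R_T\le C\,\omega(T)\log T,\qquad \mathbb E\max_{t<T}|x_t|^2\le C\,\omega(T)\log T .$$
The factor $\omega(T)$ disappears if $\ell_j=\min(j+1,\ell)$ with $\ell$ above a plant-dependent threshold.

**(b)** For every controller and almost every plant that is not self-exciting,
$$\limsup_{T\to\infty}\frac{\mathcal R_T}{\sqrt{T/\log T}}>0 .$$

**(c)** A variant of Algorithm 1 has $\mathcal R_T\le C\,\omega(T)\sqrt T\log T$ for almost every plant.

Part (b) holds plant by plant. Its exceptional null set is unavoidable, since a controller can be built around a correct guess of $\Theta$.

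## 4. Examples

**Corollary 4.** The following hold for almost every plant.

1. If every mode has at most $n$ actuators, the plant is self-exciting exactly when no single mode attains $J_{\mathcal M}$.
2. Let $n\ge2$, and let $\mathcal M$ consist of all sets of $s$ actuators, where $1\le s<d$. The plant is self-exciting if $s\le n$. It is also self-exciting if $R$ is diagonal and $d<s+2n$.

For diagonal $R$, part 2 covers $s=d-1$ for every $d$, and every budget $s<d$ when $d\le3n$. The budget $s=d$ gives a single mode and falls under Theorem 3(b).

Switching alone is not sufficient. Take two disjoint modes $S,S'$, each with more than $n$ actuators. Both are used whenever $G_S-G_{S'}$ is indefinite (Section 6.6). However, (1) has a nonzero solution, so the regret exponent is $1/2$.

## 5. Conclusion

Under any constraint on which actuators may act together, the generic regret exponent is $0$ or $1/2$, and Definition 2 decides which.

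The constants are neither explicit nor uniform over plants. The algorithm solves switched Bellman equations, so we make no claim of computational efficiency. We do not prove an $\Omega(\log T)$ bound in case (a). For budgets outside Corollary 4, Theorem 3 still applies, but we leave open whether both cases occur.

## 6. Analysis

After discarding a null set, $A$ is invertible, every $(A,b_i)$ is controllable, and any $\min(n,d)$ columns of $B$ are independent. Constants $c,C>0$ and $\rho\in(0,1)$ may depend on $\Theta,Q,R,\mathcal M$ and may change between lines. Facts F1–F4 are stated in Section 7.1.

### 6.1 Regret decomposition

**Lemma 5.** There is a closed ball $\mathcal K$ about $\Theta$ such that the following hold uniformly over $\hat\Theta\in\mathcal K$ and nonempty $\mathcal N\subseteq\mathcal M$.

(i) There are $J\in[0,C]$ and a continuous $h$ with $c(1+|x|^2)\le h(x)\le C(1+|x|^2)$ and
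$$J+h(x)=\min_{S\in\mathcal N,\ u\in\mathbb R^S}\{q(z)+H(\hat\Theta z)\},\qquad H(y)=\mathbb E\,h(y+w). \tag{2}$$
These functions $h$ are locally equi-Lipschitz, and minimizers satisfy $|u|\le C(1+|x|)$.

(ii) For any such solution, define the gap $\Delta(z)=q(z)+H(\hat\Theta z)-J-h(x)$. For all admissible $z$ and all $\xi\in\mathbb R^n$,
$$h(\hat\Theta z+\xi)\le\rho h(x)+C\big(1+\Delta(z)+|\xi|^2\big). \tag{3}$$

The proof is in Section 7.2. A *solution* of (2) always means one with quadratic bounds as in (i).

Run any controller on the plant $\hat\Theta$, and put $D_T=\sum_{t<T}\Delta(z_t)$. Every term is nonnegative. If the expected costs are finite, telescoping gives
$$\mathbb E\sum_{t<T}(q(z_t)-J)=\mathbb ED_T+h(x_0)-\mathbb Eh(x_T). \tag{4}$$
Since $q(z)\ge ch(x)-C$, we also have
$$\mathbb Eh(x_{t+1})\le\rho\,\mathbb Eh(x_t)+C+\mathbb E\Delta(z_t).$$
Iterating this inequality in (4) yields
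$$(1-\rho)\,\mathbb ED_{T-1}-C\le\mathbb E\sum_{t<T}(q(z_t)-J)\le\mathbb ED_T+C. \tag{5}$$
Hence $J=J_{\mathcal N}(\hat\Theta)$, and greedy policies are optimal.

### 6.2 Stabilization and cost under certainty equivalence

Apply a greedy policy $\pi$ for $\hat\Theta\in\mathcal K$ to another plant $\Theta'\in\mathcal K$. Take $\xi=(\Theta'-\hat\Theta)z+w$ in (3). After shrinking $\mathcal K$, we obtain
$$h(x_{t+1})\le\rho h(x_t)+C(1+|w_{t+1}|^2). \tag{6}$$
Let $\mathsf P$ be the transition kernel of this chain. By (6), each power $h^{k/2}$ with $k\ge2$ satisfies the drift condition of F3. Gaussian noise gives the minorization on bounded sets.

The chain therefore has an invariant law $\mu$ with bounded moments. By invariance, its density is bounded below on compact sets. Moreover, if $|f|\le(1+|x|)^k$, then $F=\sum_{t\ge0}(\mathsf P^tf-\mu f)$ satisfies
$$f-\mu f=F-\mathsf PF,\qquad |F|\le C_k(1+|x|)^k. \tag{7}$$
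All these bounds are uniform in $\pi$, $\hat\Theta$ and $\Theta'$. Write $J(\pi,\Theta')=\mu(q)$.

**Lemma 6.** If $\mathcal N\subseteq\mathcal N'$ and $J_{\mathcal N}=J_{\mathcal N'}$ at some plant, then any corresponding solutions $h,h'$ differ by a constant.

*Proof.* Let $\pi$ be greedy for $h$, and put $f=h-h'$. Then $f-\mathsf Pf=\Delta'(x,\pi(x))\ge0$, where $\Delta'$ is the gap of $h'$. This function has $\mu$-mean zero, so it vanishes almost everywhere. Thus $f=\mathsf P^tf\to\mu f$ almost everywhere. Since $f$ is continuous, it is constant. ∎

**Lemma 7.** Each $J_{\mathcal N}$ is Lipschitz on $\mathcal K$. For almost every $\Theta$, every greedy policy $\pi$ for $(\hat\Theta,\mathcal N)$ with $\hat\Theta$ near $\Theta$ satisfies
$$J(\pi,\Theta)-J_{\mathcal N}(\Theta)\le C|\hat\Theta-\Theta|^2 .$$

*Proof.* Fix $\pi$ and two plants $\Theta_1,\Theta_2\in\mathcal K$, with invariant laws $\mu_1,\mu_2$. Let $F$ solve (7) at $\Theta_1$, and put $\bar F(y)=\mathbb EF(y+w)$. By invariance of $\mu_2$ and F1,
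$$\mu_2f-\mu_1f=\mu_2\big(\bar F(\Theta_2z)-\bar F(\Theta_1z)\big)=\big\langle\mu_2\big(\nabla\bar F(\Theta_1z)z^\top\big),\Theta_2-\Theta_1\big\rangle+O(|\Theta_2-\Theta_1|^2).$$
So stationary means of functions of polynomial growth are Lipschitz in the plant. Applying this to the entries of $\nabla\bar F(\Theta_1z)z^\top$, we may replace $\mu_2$ by $\mu_1$ in the inner product. Taking $f=q$ shows that $J(\pi,\cdot)$ is Lipschitz and that, uniformly in $\pi$,
$$J(\pi,\Theta_1+E)+J(\pi,\Theta_1-E)\le2J(\pi,\Theta_1)+C|E|^2. \tag{8}$$

On $\mathcal K$, the function $J_{\mathcal N}$ is the minimum of the functions $J(\pi,\cdot)$. It is therefore Lipschitz, and $J_{\mathcal N}-C|\cdot|^2$ is concave. Countably many such balls cover the plants under consideration. By F4, $J_{\mathcal N}$ has a second-order expansion at almost every $\Theta$. At such a point, (8) gives
$$J(\pi,\Theta)\le2J_{\mathcal N}(\hat\Theta)-J_{\mathcal N}(2\hat\Theta-\Theta)+C|\hat\Theta-\Theta|^2\le J_{\mathcal N}(\Theta)+C|\hat\Theta-\Theta|^2,$$
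because the linear terms cancel. ∎

### 6.3 Excitation through switching (proof of Proposition 1)

From now on $h,H,J,\Delta$ belong to $(\Theta,\mathcal M)$. By F1, the map $p=\frac12\nabla H$ is real analytic. It is onto, since $H(y)-2a^\top y$ has a minimizer for every $a$.

Let $X_S$ be the closed set of states at which some $u\in\mathbb R^S$ is optimal in (2). For such a pair, call $y=Ax+Bu$ an *optimal successor* in mode $S$. The first-order condition in $u_S$ reads
$$u_S=-R_S^{-1}B_S^\top p(y),\qquad x=\Psi_S(y):=A^{-1}\big(y+G_Sp(y)\big). \tag{9}$$
Freezing $u$ in (2) gives a smooth function that touches $h$ from above at $x$. So wherever $h$ is differentiable, which is almost everywhere,
$$\tfrac12\nabla h(x)=Qx+A^\top p(y). \tag{10}$$

**Continuation principle.** *If an analytic function of $y$ vanishes at an optimal successor in mode $S$ of every state in a non-null set, then it vanishes identically.* Otherwise its zero set would be null, and so would the image of that set under the smooth map $\Psi_S$.

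Define an invertible linear map on $\mathbb R^{2n}$ by
$$M_S(v,a)=(Av-G_Sa',\,a'),\qquad a'=A^{-\top}(a-Qv).$$
Section 7.3 shows that almost every plant has the following property.

> **(O)** If $S\not\subseteq S'$, no nonzero $M_S$-invariant subspace lies in $\{(v,a):(G_S-G_{S'})a=0\}$.

We assume (O). In particular, the matrices $G_S$ are distinct.

**Lemma 8 (No ties).** If $S\ne S'$, then $X_S\cap X_{S'}$ is null.

*Proof.* Suppose not, and put $\Gamma=G_S-G_{S'}$. At almost every common state, (10) shows that the two successors satisfy $p(y')=p(y)$. By (9), $y'=y+\Gamma p(y)$. The two input costs are $p^\top G_Sp$ and $p^\top G_{S'}p$, and the totals in (2) agree. Hence
$$p(y+\Gamma p(y))=p(y),\qquad H(y+\Gamma p(y))=H(y)+p(y)^\top\Gamma p(y).$$
By continuation, both identities hold for all $y$. Iterating them gives
$$H(y+k\Gamma p(y))=H(y)+k\,p(y)^\top\Gamma p(y)\qquad(k\ge1).$$
Since $H$ grows quadratically, $\Gamma p(y)=0$. Since $p$ is onto, $\Gamma=0$, a contradiction. ∎

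Let $\mathcal N_*$ consist of the modes for which $X_S$ is not null. The union of these sets is closed and has null complement, so it is $\mathbb R^n$. Thus $h$ solves (2) for every $\mathcal N\supseteq\mathcal N_*$.

Conversely, suppose $J_{\mathcal N}=J$. By Lemma 6, the sets $X_S$ with $S\in\mathcal N$ cover $\mathbb R^n$. Lemma 8 then gives $\mathcal N\supseteq\mathcal N_*$. This proves Proposition 1.

**Lemma 9 (Rigidity).** Suppose $|\mathcal N_*|\ge2$. If $v^\top p(y)=a^\top y$ for all $y$, then $v=a=0$.

*Proof.* Such pairs form a subspace $\mathcal L$. For $(v,a)\in\mathcal L$,
$$H(y+tv)-H(y)=2t\,a^\top y+t^2a^\top v .$$
Gaussian convolution is injective and fixes affine functions, so $h$ satisfies the same identity. Hence $v^\top\nabla h(x)=2a^\top x$ almost everywhere.

Take $S\in\mathcal N_*$. By (9) and (10), at almost every $x\in X_S$,
$$(Av)^\top p(y)=(a-Qv)^\top x=a'^\top\big(y+G_Sp(y)\big).$$
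By continuation, $M_S(v,a)\in\mathcal L$. As $M_S$ is invertible, $M_S\mathcal L=\mathcal L$.

Choose $S,S'\in\mathcal N_*$ with $S\not\subseteq S'$. Subtracting the two images of $(v,a)$ gives $((G_S-G_{S'})a',0)\in\mathcal L$. Since $p$ is onto, $(G_S-G_{S'})a'=0$. So the second component of every element of $M_S\mathcal L=\mathcal L$ lies in $\ker(G_S-G_{S'})$. Property (O) gives $\mathcal L=\{0\}$. ∎

**Lemma 10 (Persistence of excitation).** Let $\Theta$ be self-exciting. For $\hat\Theta$ near $\Theta$, every greedy policy for $(\hat\Theta,\mathcal N_*)$, run on $\Theta$, satisfies $\mu(zz^\top)\succeq cI$ on $\mathbb R^n\times\mathbb R^U$.

*Proof.* Otherwise there are models $\Theta_k\to\Theta$, greedy policies $\pi_k$, and unit vectors $\zeta_k\to\zeta=(\alpha,\beta)$ with $\mu_k((\zeta_k^\top z)^2)\to0$.

The densities of $\mu_k$ are uniformly bounded below on compact sets. Along a subsequence, therefore, $\zeta_k^\top(x,\pi_k(x))\to0$ almost everywhere. Along a further subsequence, the solutions $h_k$ converge locally uniformly to a solution at $\Theta$. By Lemma 6, this limit is $h$ plus a constant. Every limit point of $\pi_k(x)$ is then optimal at $x$.

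By Lemma 8, for each $S\in\mathcal N_*$ and almost every $x\in X_S$, some optimal $u\in\mathbb R^S$ satisfies $\alpha^\top x+\beta^\top u=0$. Put $a=A^{-\top}\alpha$. By (9) and continuation,
$$\big(B_SR_S^{-1}\beta_S-G_Sa\big)^\top p(y)=a^\top y\qquad\text{for all }y .$$
Lemma 9 gives $\alpha=0$ and (1). Hence $\beta=0$, which contradicts $|\zeta|=1$. ∎

### 6.4 Regret bound analysis (proof of Theorem 3(a) and (c))

Fix a self-exciting plant at which Lemma 7 holds. Consider a round whose index $j$ and level $\ell$ exceed plant-dependent thresholds. Let $\mathbb E_j$ denote expectation given the history at its start. Define
$$Y_j=\sum_t\Delta(z_t)+\max_t|x_t|^2,$$
where $t$ ranges over the round. Let $W$ be the largest norm among the next $n+d+2\tau$ noise vectors, and let $\mathcal E_j=\{W^2\le\ell\log\tau\}$. Gaussian tails give $\mathbb P(\mathcal E_j^c)\le C\tau^{1-\ell/4}$.

**Initial exploration.** Suppose the noise in step 1 obeys the bound in $\mathcal E_j$. Divide the $i$th regressor by $\ell^iL$ for $i\le d$, and the last $n$ regressors by $\ell^dL$. Up to errors $O(1/\ell)$, the results are
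$$(0,e_1),\dots,(0,e_d),\ (b_d,0),\dots,(A^{n-1}b_d,0).$$
These vectors form a basis, so
$$|\Theta^0-\Theta|\le\frac{C\sqrt{\ell\log\tau}}{\ell L}\le\frac C\ell. \tag{11}$$
All states and inputs in step 1 have norm at most $C\ell^dL$.

By Proposition 1 and the Lipschitz bound in Lemma 7, step 2 selects $\mathcal N_*$. The projection ball contains $\Theta$ and lies where (6) and Lemmas 7 and 10 apply. Unused columns play no role, so we regard them as equal to their true values.

**Stability.** Condition on such an outcome of step 1. Run step 3 with the abort rule disabled, counting time from its start. At a change of model, the Lyapunov function in (6) changes by a bounded factor. Any $m$ consecutive steps contain $O(1+\log m)$ changes, so these factors are absorbed by enlarging $\rho$. Thus
$$|z_t|^2\le C\Big(1+\rho^t|x_0|^2+\sum_{s=1}^t\rho^{t-s}|w_s|^2\Big). \tag{12}$$
If epoch $k$ starts at $t_k$ and $m_k=1+\mathbb E|x_{t_k}|^2$, it follows that $\sum_km_k\le C(\log\tau+|x_0|^2)$.

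**Estimation.** Consider an epoch of length $N=2^k$ starting at $x$, and let $\Sigma=\sum z_tz_t^\top$ over the epoch. By (7), $\Sigma-N\mu(zz^\top)$ is a martingale plus two boundary terms. By (6), its second moment is at most $C(N+|x|^4)$. Lemma 10 and Chebyshev's inequality give
$$\mathbb P\big(\lambda_{\min}(\Sigma)<cN\big)\le\min\Big\{1,\ C\,\frac{N+|x|^4}{N^2}\Big\}\le\frac{C(1+|x|^2)}N .$$
On this event, the projection keeps the error bounded. Off it, the error is at most $C|\sum w_{t+1}z_t^\top|/N$, and
$$\mathbb E\Big|\sum w_{t+1}z_t^\top\Big|^2=n\sum\mathbb E|z_t|^2\le C(N+|x|^2).$$
Therefore $\mathbb E|\hat\Theta_{k+1}-\Theta|^2\le C2^{-k}m_k$.

**Cost of a successful round.** By (7) and Lemma 7, the expected excess cost of epoch $k$ is at most
$$C2^k\,\mathbb E|\hat\Theta_k-\Theta|^2+Cm_k .$$
Summing and using (4), the expected sum of gaps in step 3 is at most $C(\log\tau+|x_0|^2)$.

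On $\mathcal E_j$, (12) gives $|z_t|\le C\ell^dL<\tau L$, so the round is not aborted. Since gaps are nonnegative, we conclude that
$$\mathbb E_j[Y_j1_{\mathcal E_j}]\le C\ell^{2d}L^2,\qquad \mathbb E_j\big[|\xi_{j+1}|^21_{\mathcal E_j}\big]\le C+L^2/\tau. \tag{13}$$
The second bound follows from (12) at the end of the round.

**Failures.** In every round, the abort rule and $\ell^d\le C\tau$ give
$$Y_j+|\xi_{j+1}|^2\le C\tau^3(L^2+W^2).$$
So the finitely many rounds below the thresholds have finite expected cost. Above the thresholds, Cauchy–Schwarz gives
$$\mathbb E_j\big[(Y_j+|\xi_{j+1}|^2)1_{\mathcal E_j^c}\big]\le C\tau^{7/2-\ell/8}L^2\le L^2/\tau. \tag{14}$$

**Summing the rounds.** By (13) and (14), $\sup_j\mathbb E|\xi_j|^2<\infty$. Hence $\mathbb EY_j\le C\ell_j^{2d+1}2^j$.

For large $T$, let $j_T$ be the first index with $\tau_j\ge T$. Rounds up to $j_T$ contribute at most $C\ell_{j_T}^{2d+1}\log T$. For $j\ge j_T$, round $j+1$ can start before time $T$ only if round $j$ was aborted, which implies $\mathcal E_j^c$. By (13) and (14), its contribution is at most $C\ell_{j+1}^{2d+1}2^j/\tau_j$, and these terms are summable.

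By (5), both quantities in (a) are at most $C\ell_{j_T}^{2d+1}\log T$. Choose $\ell_j\to\infty$ so slowly that $\ell_j^{2d+1}\le2^{2d+1}\omega(\tau_{j-1})$, or cap the levels above the threshold. This proves (a).

**The variant.** For (c), take $\tau_j=2^j$ and $L=|\xi_j|+\tau^{1/4}\sqrt{\ell\log\tau}$, and keep $\hat\Theta_k=\Theta^0$. Now (11) gives an error of at most $C\tau^{-1/4}$. By Lemma 7, this error costs $C\sqrt\tau\le CL^2$ over the round. Thus (13) and (14) hold without Lemma 10. We obtain $\mathbb EY_j\le C\ell_j^{2d+1}\sqrt{\tau_j}\log\tau_j$, and the same summation proves (c). ∎

### 6.5 Lower bound (proof of Theorem 3(b))

Suppose (b) fails for some controller. By Egorov's theorem, there is a set $\mathcal Z$ of positive measure, consisting of plants that are not self-exciting, on which $\mathcal R_T\le o(\sqrt{T/\log T})$ uniformly. We may assume that these plants share one family $\mathcal N_*$ and lie in a small open set.

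**Step 1: Flows that preserve the value function.** We define a smooth vector $\zeta(\Theta)=(\alpha,\beta)$ with $0\ne\beta\in\mathbb R^U$, and consider the flow of $\dot\Theta=e\,\zeta(\Theta)^\top$ for each $e\in\{e_1,\dots,e_n\}$.

- Suppose $|\mathcal N_*|\ge2$. Away from a null set, the linear system (1) has locally constant rank. Choose a smooth nonzero solution $\beta(B)$ and put $\alpha=0$. By (1), $\dot G_S=0$ for all $S\in\mathcal N_*$. Equation (2) for $\mathcal N_*$ depends on $B$ only through these matrices, since the least input cost of a displacement $v\in\operatorname{range}G_S$ is $v^\top G_S^+v$.
- Suppose $\mathcal N_*=\{S\}$. Then $h(x)=x^\top Px$ up to a constant, where $P$ is the Riccati matrix of mode $S$. Let $K$ be its gain, fix $i\in S$, and put $\zeta=(-K^\top e_i,e_i)$. This is the perturbation used by Simchowitz and Foster (2020). Along the line $\Theta+\varepsilon e\zeta^\top$, the gain $K$ keeps its closed loop, so the Riccati matrix stays $\preceq P$. Its derivative at $\varepsilon=0$ therefore vanishes, and $\dot P=0$.

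In both cases the flow $\Theta^\varepsilon=\Theta+\varepsilon e\zeta^\top+O(\varepsilon^2)$ preserves the solution of (2) for $\mathcal N_*$. If $\Theta,\Theta^\varepsilon\in\mathcal Z$, Lemma 6 shows that the gap at $\Theta^\varepsilon$ is
$$\Delta^\varepsilon(z)=\Delta(z)+H(\Theta^\varepsilon z)-H(\Theta z)\ge0 \tag{15}$$
for every mode in $\mathcal M$.

Straighten each flow locally, and apply Fubini's theorem and the one-dimensional Lebesgue density theorem. This gives a plant $\Theta\in\mathcal Z$, now fixed, with the following property:

> **(D)** For each $e$, each sign and every small $\sigma>0$, some $\varepsilon$ of that sign satisfies $\sigma/2\le|\varepsilon|\le\sigma$ and $\Theta^\varepsilon\in\mathcal Z$.

**Step 2: Information costs regret.** Put $\nu=1+|z|^2$. We claim that every admissible $z$ satisfies
$$(\zeta^\top z)^2\le C\nu\,\Delta(z). \tag{16}$$
Let $u\in\mathbb R^S$ with $S\in\mathcal M$. Write $p=p(\Theta z)$ and
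$$g=\tfrac12\nabla_{u_S}\Delta=R_Su_S+B_S^\top p .$$
By F1, both $g$ and the Hessian of $\Delta$ in $u_S$ are $O(\nu)$ within unit distance of $u$. One gradient step, together with $\Delta\ge0$, gives
$$|g|^2\le C\nu\,\Delta(z). \tag{17}$$

Let $m=|u|$ in the first case of Step 1, and $m=|z|$ in the second. In both cases
$$|\zeta^\top z|\le Cm,\qquad|(\Theta^\varepsilon-\Theta-\varepsilon e\zeta^\top)z|\le C\varepsilon^2m,\qquad m\le C(|g|+|p|).$$
In the second case, the last bound uses $p=P\Theta z$ and the invertibility of $A$.

If $|g|\ge|p|$, then (16) follows from (17). Otherwise $m\le C|p|$, and expanding (15) gives
$$0\le\Delta(z)+2\varepsilon(e^\top p)(\zeta^\top z)+C\varepsilon^2\nu|p|^2 .$$
We may assume $\zeta^\top z\ne0$. Choose $e$ with $|e^\top p|\ge|p|/\sqrt n$. Apply (D) with
$$\sigma=c_0\frac{|\zeta^\top z|}{\nu|p|}\le Cc_0$$
and with the sign that makes the middle term negative. For a small constant $c_0$, this yields (16).

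**Step 3: Nearby plants need different inputs.** Use the flow with $e=e_1$, and choose $S\in\mathcal N_*$ with $\beta_S\ne0$. By Lemma 8 and continuation, there is a state at which $S$ is the only optimal mode and all optimal successors satisfy $e_1^\top p(y)\ne0$. By compactness, there is a ball $X$ about this state such that $x\in X$ and $\Delta(z)\le c$ imply
$$u\in\mathbb R^S,\qquad|u|\le C,\qquad|e_1^\top p(\Theta z)|\ge c .$$

Let $\Theta^\varepsilon\in\mathcal Z$ with $\varepsilon$ small, and let $x\in X$. If $\Delta(z)\le\varepsilon^2$, then (16) gives $\Theta^\varepsilon z-\Theta z=O(\varepsilon^2)$. The half-gradients at the two plants then differ by
$$g^\varepsilon-g=\varepsilon\,\beta_S\,e_1^\top p+O(\varepsilon^2).$$
Applying (17) at both plants, we conclude that for all $x\in X$ and all admissible $u$,
$$\Delta(z)+\Delta^\varepsilon(z)\ge c\varepsilon^2. \tag{18}$$

**Step 4: The two plants are indistinguishable.** By (D), choose $\varepsilon\asymp(T\log T)^{-1/4}$ with $\Theta^\varepsilon\in\mathcal Z$. Run the controller on $\Theta$. By (5), $\mathbb ED_T=o(\sqrt{T/\log T})$.

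From (3) and $\nu\le C(h(x)+\Delta(z))$, with $w_0=0$,
$$\nu_t\le C\sum_{s\le t}\rho^{t-s}\big(1+\Delta(z_s)+|w_s|^2\big).$$
Also, (16) implies $(\zeta^\top z)^2\le C\nu\min(1,\Delta)$. Together these give
$$\sum_{t<T}(\zeta^\top z_t)^2\le C\big(1+\max_{t\le T}|w_t|^2\big)D_T,\qquad\sum_{t<T}\nu_t\le C\Big(T+D_T+\sum_{t\le T}|w_t|^2\Big).$$
With probability tending to one, $\max_t|w_t|^2\le C\log T$ and $\sum_t\nu_t\le CT$. Hence $\delta_t=(\Theta^\varepsilon-\Theta)z_t$ satisfies
$$\sum_{t<T}|\delta_t|^2\le C\varepsilon^2D_T\log T+C\varepsilon^4T$$
with probability tending to one, and the right side tends to zero in probability.

The log-likelihood ratio of the two trajectory laws is $\sum w_{t+1}^\top\delta_t-\frac12\sum|\delta_t|^2$. Its martingale part has predictable variation $\sum|\delta_t|^2$, so the log-likelihood ratio tends to zero in probability. The total variation distance between the two laws therefore tends to zero.

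When $\sum\nu_t\le CT$, at least half of the steps have $\nu_t\le2C$. After each such step, the state enters $X$ with conditional probability at least $c$. By Chebyshev's inequality for martingales, $X$ is visited at least $cT$ times with probability tending to one. Then (18) gives
$$\sum_{t<T}\Delta^\varepsilon(z_t)\ge c\varepsilon^2T-D_T\ge c\sqrt{T/\log T}$$
with probability tending to one under $\Theta$, and hence also under $\Theta^\varepsilon$.

The constants in (5) are the same at both plants, since they share $h$ and $J$. So $\mathcal R_{T+1}\ge c\sqrt{T/\log T}$ at $\Theta^\varepsilon\in\mathcal Z$ for large $T$. This contradicts the uniform bound on $\mathcal Z$. ∎

### 6.6 Determining the optimal modes (proof of Corollary 4)

If $|S|\le n$, then $B_S$ is injective, so (1) forces $\beta_S=0$. This proves part 1.

**Budgets force switching.** In the setting of part 2, suppose $\mathcal N_*=\{S\}$, with Riccati matrix $P$ and gain $K$. Take $i\in S$ and $j\notin S$. Since $n\ge2$, some $x\ne0$ has $(Kx)_i=0$. The optimal input $u=Kx$ also belongs to the mode $(S\setminus\{i\})\cup\{j\}$. Optimality in coordinate $j$ gives
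$$(Ru)_j+b_j^\top Py=0,\qquad y=Ax+Bu .$$
By (9), $y\ne0$. Since $x,u,y,P$ depend only on $(A,B_S)$, this confines $b_j$ to a hyperplane. By Fubini's theorem, $|\mathcal N_*|\ge2$ almost everywhere. This settles $s\le n$.

**A sufficient condition for a mode to be used.** Call $S$ *exposed* if it uniquely maximizes $a^\top G_Sa$ for some $a$. Let $y$ minimize $H(y)-2a^\top y$, and put $x=A^{-1}(y+G_Sa)$. For every $u\in\mathbb R^{S'}$,
$$u^\top Ru+H(Ax+Bu)\ge u^\top Ru+H(y)+2a^\top(G_Sa+Bu)\ge H(y)+2a^\top G_Sa-a^\top G_{S'}a .$$
Equality holds for $S'=S$ and $u_S=-R_S^{-1}B_S^\top a$. So $S$ is the only optimal mode at $x$, and $S\in\mathcal N_*$.

**Diagonal $R$.** Rescale the inputs so that $R=I$. For generic $B$, the hyperplanes $(b_i\pm b_j)^\perp$ are distinct. In each chamber of this arrangement, the $s$ largest values $|b_i^\top a|$ define an exposed mode. Modes of adjacent chambers differ by at most one swap. Let $U_0$ be the union of these modes, and let $\beta\in\mathbb R^U$ solve (1).

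A swap of $i$ and $j$ gives $\beta_ib_i=\beta_jb_j$, so $\beta_i=\beta_j=0$. Every actuator $i$ ranks last near a generic point of $b_i^\perp$. Hence every member of $U_0$ takes part in a swap, and $\beta$ vanishes on $U_0$.

Next, $|U_0|\ge\min(d,s+n-1)$. Otherwise, choose $a$ orthogonal to exactly $|U_0|-s+1\le n-1$ columns in $U_0$ and to no other column. Only $s-1$ members of $U_0$ then have $b_i^\top a\ne0$. A nearby chamber would select an actuator outside $U_0$, which is impossible.

If $d<s+2n$, it follows that $\beta$ has at most $n$ nonzero entries. The corresponding columns are independent, so (1) gives $\beta=0$. ∎

## 7. Appendix

### 7.1 Technical theorems and lemmas

**F1 (Gaussian smoothing).** If $|f(x)|\le(1+|x|)^k$, then $\bar f(y)=\mathbb Ef(y+w)$ is real analytic, and its first two derivatives are bounded by $C_k(1+|y|)^k$. If $\bar f=0$, then $f=0$ almost everywhere. The first claims follow by differentiating the Gaussian kernel, also for complex $y$. The last follows by Fourier transform.

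**F2 (Hernández-Lerma and Lasserre, 1996, Theorem 4.2.3).** Suppose the stage cost is nonnegative, lower semicontinuous and inf-compact in the action. Suppose also that the transition law is strongly continuous and that some policy has finite discounted cost from every state. Then the discounted value function solves its Bellman equation, and an optimal stationary policy exists.

**F3 (Hairer and Mattingly, 2011, Theorems 1.2 and 1.3).** Let $V\ge0$ satisfy $\mathsf PV\le\gamma V+b$ with $\gamma<1$. Suppose $\mathsf P(x,\cdot)\ge\alpha\lambda$ on $\{V\le r\}$, where $\alpha>0$, $\lambda$ is a probability measure and $r>2b/(1-\gamma)$. Then there is a unique invariant law $\mu$, and
$$|\mathsf P^tf-\mu f|\le C\rho^t(1+V)\qquad\text{whenever }|f|\le1+V .$$
The constants depend only on $\gamma,b,\alpha,r$.

**F4 (Alexandrov's theorem; Evans and Gariepy, 1992, Section 6.4).** A concave function on an open convex set has a second-order Taylor expansion at almost every point.

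### 7.2 Proof of Lemma 5

**(i)** We use the vanishing-discount method. Fix $S\in\mathcal N$. For small $\mathcal K$, there are a gain $K$ with values in $\mathbb R^S$ and a matrix $P\succ0$ such that, throughout $\mathcal K$,
$$P\succeq(\hat A+\hat BK)^\top P(\hat A+\hat BK)+Q+K^\top RK+I .$$
For $\gamma\in[1/2,1)$, let $V$ be the discounted value function. Put $m=\inf V$ and $f=V-m$. The gain $K$ shows that $(1-\gamma)m\le C$. By F2,
$$(1-\gamma)m+f(x)=\min_u\{q(z)+\gamma\,\mathbb Ef(\hat\Theta z+w)\}. \tag{19}$$
In particular, $f(x)\ge\max(0,x^\top Qx-C)$.

Evaluating (19) at a point where $f\le1$ gives a vector $y$ with $\mathbb Ef(y+w)\le C_1$. The set $\Omega=\{f\le2C_1\}$ has $N(y,I)$-measure at least $1/2$, and hence Lebesgue measure at least $1/2$. By the lower bound on $f$, it lies in a fixed ball.

Put $\Lambda(x)=x^\top Px+M1_{\{x\notin\Omega\}}$. Under the gain $K$, for $x\notin\Omega$ with successor $x'$,
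$$q(x,Kx)+\mathbb E\Lambda(x')\le\Lambda(x)-|x|^2+\operatorname{tr}P-M\,\mathbb P(x'\in\Omega)\le\Lambda(x)-1 .$$
The last step holds for a large constant $M$, because the probability is uniformly positive for bounded $x$. So $K$ reaches $\Omega$ at expected cost at most $\Lambda(x)$. Continuing optimally from there gives
$$f(x)\le\Lambda(x)+2C_1\le C(1+|x|^2).$$

Comparison with $u=0$ now bounds the minimizers in (19) by $C(1+|x|)$. By F1, the functions $f$ are locally equi-Lipschitz. Let $\gamma\uparrow1$ along a subsequence, using Arzelà–Ascoli and dominated convergence. Adding $1$ to the limit gives $h$.

**(ii)** Since $q(z)\ge ch(x)-C$, there is $\rho_0<1$ with
$$H(\hat\Theta z)\le\rho_0h(x)+C+\Delta(z). \tag{20}$$
A greedy trajectory from $x$ therefore satisfies $\mathbb Eh(x_t)\le\rho_0^th(x)+C$.

Apply the same inputs and noise from $x+\xi$ for $N$ steps. The states are then $x_t+\hat A^t\xi$. Comparing (4) for the two trajectories gives
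$$h(x+\xi)-h(x)\le C_N|\xi|\big(|\xi|+\sqrt{h(x)}\big)+\mathbb Eh(x_N+\hat A^N\xi).$$
The last term is at most $C\rho_0^Nh(x)+C+C_N|\xi|^2$. Given $\eta>0$, choose $N$ large and apply Young's inequality to get
$$h(x+\xi)\le(1+\eta)h(x)+C_\eta(1+|\xi|^2).$$
Use this with $(\hat\Theta z+w,\ \xi-w)$ in place of $(x,\xi)$, and average over $w$:
$$h(\hat\Theta z+\xi)\le(1+\eta)H(\hat\Theta z)+C_\eta'(1+|\xi|^2).$$
Choosing $\eta$ with $(1+\eta)\rho_0<1$ and applying (20) proves (3). ∎

### 7.3 Property (O) is generic

Property (O) says that an observability matrix has full rank. Its entries are rational in $(A,B)$, so it suffices to give one example for each pair $S\not\subseteq S'$.

Take $j\in S\setminus S'$ and $A=\operatorname{diag}(2,\dots,n+1)$, and let $b_j=b$ be the only nonzero column of $B$. Then $G_{S'}=0$, and $G_S$ is a positive multiple of $bb^\top$.

On an invariant subspace where $b^\top a=0$, the map $M_S$ coincides with
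$$M_0(v,a)=\big(Av,\ A^{-\top}(a-Qv)\big).$$
This map does not depend on $b$ and has $2n$ distinct real eigenvalues. Any nonzero such subspace therefore contains one of its $2n$ eigendirections. Each of these has $a\ne0$, because $Q$ is invertible. Choosing $b$ orthogonal to none of these vectors $a$ gives (O). ∎
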